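# THE PRICE OF DISCARDING SUB-OPTIMAL POINTS IN DISCRETE-CONTINUOUS DYNAMIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper envelope algorithms for the Endogenous Grid Method (EGM) aim to remove grid points that solve the Euler equation without being optimal. We determine what is lost when they succeed. We study one EGM step with $d$ continuous states, exact evaluations of the continuation value, interior choices, a uniformly invertible Euler equation, and any number of uniformly smooth future discrete plans. There are three results. First, with $N$ exogenous points, the best worst-case root mean square policy error has order $N^{-1/d}$ if every point may be used, and order $N^{-1/(d+1)}$ if only the optimal points may be used. A perfect cut thus costs exactly one state variable. Both lower bounds cover adaptive and randomized methods, and hold on linear-quadratic problems. Second, no deterministic method that uses only the optimal points is consistent on this class. Third, we give two examples in which the rooftop-cut algorithm of Dobrescu and Shanker, with their policy-based jump test, deletes the entire grid. In one of them, which has two states and a continuous shock, every deleted point is optimal.

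**Key Words:** endogenous grid method, upper envelope, discrete and continuous choices, lower bounds

**JEL Classification:** C61, C63

## 1. Introduction

EGM (Carroll, 2006) fixes an end-of-period state, or post-state, and inverts the Euler equation to find a current state that supports it. With discrete choices, some of the resulting pairs are not optimal. Several upper envelope methods deal with these pairs (Fella, 2014; Iskhakov et al., 2017; Druedahl and Jørgensen, 2017).

Dobrescu and Shanker (2024, henceforth DS) formalize the task through two inverse problems. The first returns every solution of the Euler equation, and the second returns only the optimal ones. Their rooftop-cut (RFC) algorithm approximates the second from the first by deleting points, and then interpolates what remains. Their Theorem 3 bounds the policy error at a given state by a multiple of the grid spacing, once the spacing is below a threshold that depends on the state and the model. It places no limit on the number of policy jumps.

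This raises a question for anyone who must choose a grid size. How accurate can a method be, uniformly over states and models, if it first removes the sub-optimal points? We answer it for one EGM step with interior choices, under the smoothness and invertibility assumptions of Section 2.

Our first contribution is to find the exact order of the minimax error for both inverse problems. Consider the share of states at which the policy error exceeds a small tolerance $g$. With $N$ points in dimension $d$, the best attainable share has order

$$\min\{1,(Ng^d)^{-2/d}\}\quad\text{from all points},\qquad \min\{1,(Ng^d)^{-2/(d+1)}\}\quad\text{from the optimal points}.$$

The second lower bound grants a flawless cut, an adaptive random grid, and any reconstruction from the survivors. Better jump tests, better interpolants and intersection points computed from the survivors therefore cannot close the gap.

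Second, we show that the second rate requires a random grid. For any deterministic rule that places points and sees only the optimal ones, there is a single model in which none of its points is optimal, at any grid size.

Third, we examine RFC itself, which need not cut exactly. No tuning gives it a uniform guarantee on product grids. With two states and a continuous shock, a fixed jump threshold can also fail on a fixed model.

The rate from all points is the familiar one, and serves as our benchmark. It agrees with the bounds of Santos and Vigo-Aguiar (1998) for concave problems. It also agrees with the order $N^{-2/d}$ for max-plus approximation of semiconvex value functions (Akian et al., 2008; Gaubert et al., 2011), which parallels Dudley (1974). Chow and Tsitsiklis (1989) prove general lower bounds for dynamic programming, and Rust (1997) shows that randomization can help. These works do not distinguish optimal from sub-optimal solutions of an Euler equation, and we know of no earlier lower bound that does.

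Our upper bound for the optimal points uses convex geometry. Its key step, Lemma 5, is an integral analogue of the volume-sensitive bound on Macbeath regions of Arya et al. (2022, Theorem 4.2). We prove it by exponential tilting, a device used in convex geometry by Klartag (2006). The exponent $2/(d+1)$ also arises for random polytopes (Bárány and Larman, 1988).

Section 2 defines the problem and the two kinds of information. Section 3 states the rates, Section 4 treats RFC, and Section 5 concludes. All proofs are in the appendix.

## 2. General setup and preliminary considerations

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the Lebesgue measure of a set. Positive constants $c,C$ depend only on $d$ and on the constant $L$ below, and may change between lines. The relation $\asymp$ means equality up to such constants.

### 2.2. The one-period problem

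As in DS, fix the date, the current shock, the discrete state and the current discrete choice. Let $M=[-1,1]^d$ be the state space and $Y=[-3,3]^d$ the post-state space. The agent solves

$$v(m)=\max_{y\in Y}\{u(m,y)+W(y)\},\qquad W(y)=\max_k W_k(y).$$

The index $k$ runs over *plans*, that is, stochastic sequences of future discrete choices. There may be infinitely many. A plan is *active* at $y$ if $W_k(y)=W(y)$.

Fix $L\ge6\sqrt d$. The class $\mathcal P$ consists of all problems that satisfy four assumptions.

**Assumption (S.1)** On $M\times Y$, the gradient of $u$ is bounded by $L$ and is $L$-Lipschitz.

**Assumption (S.2)** For all $m,m'\in M$ and $y,y'\in Y$,

$$\|\nabla_yu(m,y)-\nabla_yu(m',y)\|\ge\|m-m'\|/L,\qquad \|\nabla_mu(m,y)-\nabla_mu(m,y')\|\ge\|y-y'\|/L.$$

**Assumption (S.3)** $W$ is continuous and some plan is active at each $y$. Each $W_k$ is concave with an $L$-Lipschitz gradient.

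**Assumption (S.4)** Every optimal post-state lies in $[-2,2]^d$.

Assumption S.2 is a uniform version of the invertibility condition that DS give for pure EGM. It holds for large $L$ when $u(m,y)=U(m-y)$ with $U$ smooth and strongly concave. The optimal policy $y^\star(m)$ is unique almost everywhere (Appendix A.3). We write $Y^\star$ for the set of post-states that are optimal at some state.

The lower bounds use a small subclass $\mathcal Q\subset\mathcal P$. In it, $u(m,y)=-\|m-y\|^2/2$, there are finitely many plans, and each $W_k$ is quadratic with Hessian between $-3I$ and $-I$. Each such problem is a two-period model with a finite menu in the second period. Its plan-specific policies are affine, with derivative between $I/4$ and $I/2$. They are thus monotone and uniformly bi-Lipschitz, as DS require in their Assumption E.3.

### 2.3. Two kinds of information

A *method* knows $u$ and queries at most $N$ post-states. It may randomize, and each query may depend on earlier replies. It then returns a measurable policy $\hat y$. Its computing time is unrestricted.

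- Under **full information**, the reply at $y$ gives $W(y)$ and the gradients of the active plans. These determine the endogenous point through $\nabla_yu(m,y)+\nabla W_k(y)=0$. The reply also says whether $y\in Y^\star$.
- Under **cut information**, the reply is the same if $y\in Y^\star$. Otherwise it is only "deleted".

The first reply contains the solution to problem (IO-FOC) of DS. The second corresponds to their problem (IO), and the surviving points form their target grid $\mathcal M^\star$.

The *error share* of a method on a problem is

$$\frac{1}{|M|}\,\mathbb E\,\big|\{m\in M:\|\hat y(m)-y^\star(m)\|>g\}\big|.$$

Let $\mathcal R^{\rm full}(N,g)$ and $\mathcal R^{\rm cut}(N,g)$ be the infimum over methods of the supremum of this share over $\mathcal P$.

## 3. The price of the cut

### 3.1. Main results

One reconstruction rule turns out to be rate-optimal in both settings.

> **Box 1: Envelope rule**
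>
> (1) Under full information, query the centres of $\lfloor N^{1/d}\rfloor^d$ equal subcubes of $Y$ and keep all of them.
>
> (2) Under cut information, query $N$ independent uniform points of $Y$ and keep the survivors.
>
> (3) Let $\hat y(m)$ maximize $u(m,y_j)+W(y_j)$ over the kept points $y_j$. If there are none, set $\hat y=0$.

**Theorem 1. (Minimax error share)** *For all $d\ge1$, $N\ge1$ and $0<g\le1/32$,*

$$\mathcal R^{\rm full}(N,g)\asymp\min\{1,(Ng^d)^{-2/d}\},\qquad \mathcal R^{\rm cut}(N,g)\asymp\min\{1,(Ng^d)^{-2/(d+1)}\}.$$

*Both lower bounds hold with $\mathcal Q$ in place of $\mathcal P$. The envelope rule attains both upper bounds, for every $g>0$.*

To compare with DS, let $\epsilon=N^{-1/d}$ and $1\le\lambda\le1/(32\epsilon)$. The best uniform guarantee is that the error exceeds $\lambda\epsilon$ on a share of order $\lambda^{-2}$ before the cut, and of order $\lambda^{-2d/(d+1)}$ after it. Equivalently, reaching a small share $\eta$ takes order $g^{-d}\eta^{-d/2}$ points before the cut, and order $g^{-d}\eta^{-(d+1)/2}$ points after it.

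**Corollary 1.** *Over $\mathcal P$, the minimax value of $\big(\mathbb E\int_M\|\hat y-y^\star\|^2\big)^{1/2}$ has order $N^{-1/d}$ under full information and order $N^{-1/(d+1)}$ under cut information. For $d\ge2$, the minimax value of $\mathbb E\int_M\|\hat y-y^\star\|$ has order $N^{-1/d}$ under both.*

The linear order of DS is therefore the best uniform order for the mean absolute error when $d\ge2$. In root mean square it is attainable only with the help of sub-optimal points.

The intuition is as follows. Next to a policy jump, a plan can be optimal on a lens of states with width $\ell$ and thickness $\ell^2$. Queries reveal this plan on a set of post-states with volume of order $\ell^d$. Most of those post-states have endogenous points just outside the lens, so they are sub-optimal. Only a slice with volume of order $\ell^{d+1}$ survives the cut.

The hard problems in Theorem 1 depend on $N$. For $d\ge2$, fixing the problem does not improve the exponent.

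**Corollary 2.** *Let $d\ge2$, and take one cut method for each $N$. There is a single problem in $\mathcal P$ on which the error share at $g=1/32$ is at least $cN^{-2/(d+1)}(\log N)^{-4}$ for infinitely many $N$.*

### 3.2. Deterministic grids

Under full information, a product grid is rate-optimal. Under cut information, randomization is indispensable.

**Theorem 2. (Failure of deterministic cuts)** *Let $d\ge1$.*

*(1) For each deterministic cut method with $N$ queries, there is a problem in $\mathcal Q$ with at most $N+1$ plans on which every query is deleted and the error is at least $1/4$ on at least half of $M$.*

*(2) Take one deterministic cut method for each $N$. There is a single problem in $\mathcal P$ on which every query of every method is deleted, and the error is at least $1/4$ on at least half of $M$ for infinitely many $N$.*

**Remark 1.** The cut lower bounds do not restrict methods that use sub-optimal points before discarding them. Interpolating first and comparing values afterwards, as in Druedahl and Jørgensen (2017), is such a use.

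## 4. Applications to the rooftop-cut algorithm

RFC can keep sub-optimal points and delete optimal ones, so it needs separate treatment. We use the simultaneous version with post-states as the distance coordinates, as in equation (20) of DS.

Each grid point carries a post-state $y_j$, an endogenous state $m_j\in M$, a value $v_j$ and a slope $p_j=\nabla_mu(m_j,y_j)$. Given a threshold $\bar J$ and a radius $\rho$, point $l$ is deleted if some $j$ satisfies

$$\|m_l-m_j\|<\rho,\qquad v_j+p_j\cdot(m_l-m_j)>v_l,\qquad \|y_l-y_j\|>\bar J\|m_l-m_j\|.\tag{1}$$

**Proposition 1. (An empty grid)**

*(1) Let $d\ge1$ and $h=1/(2n)$ for an integer $n\ge1$. For every $\bar J>0$ and $\rho>0$, there is a problem in $\mathcal Q$ on which RFC deletes every point generated by the grid $h(\mathbb Z+\frac12)^d$.*

*(2) Let $d=2$ and fix $\bar J>0$. There is a two-period problem with unconstrained post-states, one binary choice and one uniform shock that has the following properties. Every plan-specific policy has derivative $I/2$. Every point generated by the grid $h\mathbb Z^2$ is optimal. For all small $h$ and all $\rho\ge\sqrt5\,h$, RFC deletes every point.*

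Part (1) rules out a uniform guarantee, even when the tuning varies with the grid. In part (2), Assumptions E.1–E.3 of DS hold with $L_1=1/2$ and $L_2=2$, and their recommended radius exceeds $\sqrt5\,h$. Their Theorem 3 therefore needs a further hypothesis when shocks are continuous. A continuum of plans can make the optimal policy much steeper than any plan-specific policy, and RFC mistakes this slope for a jump.

## 5. Conclusions

For the class studied here, sub-optimal solutions of the Euler equation carry information that the optimal ones cannot replace. In the worst case, discarding them costs one state variable with a random grid, and it costs consistency with a deterministic grid.

Our results count evaluations of the continuation value within one period, and do not measure arithmetic cost. The lower bounds extend to any larger class of problems. The upper bounds assume interior choices, and extending them to grids of post-states and constraint multipliers remains open.

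## Appendix A. Proofs

Write $m=(s,z)$ and $y=(r,\zeta)$, where $s,r\in\mathbb R$ and $z,\zeta\in\mathbb R^{d-1}$. For $d=1$, omit $z$ and $\zeta$.

### A.1. Building quadratic problems

Take a compact family of quadratics $\psi_k$ with Hessians between $I/4$ and $I/2$ and with $\nabla\psi_k(M)\subset[-2,2]^d$. Let $\psi_k^*$ be the convex conjugate, and put

$$u(m,y)=-\tfrac12\|m-y\|^2,\qquad W_k(y)=\tfrac12\|y\|^2-\psi_k^*(y),\qquad \psi=\max_k\psi_k.$$

The Hessian of $W_k$ lies between $-3I$ and $-I$. Moreover,

$$u(m,y)+W_k(y)+\tfrac12\|m\|^2=m\cdot y-\psi_k^*(y)\le\psi_k(m),$$

with equality exactly when $y=\nabla\psi_k(m)$. Hence

$$y\text{ is optimal at }m\text{ and }k\text{ is active at }y\iff\psi_k(m)=\psi(m)\text{ and }y=\nabla\psi_k(m).\tag{2}$$

The problem lies in $\mathcal P$, and in $\mathcal Q$ if the family is finite.

### A.2. The lower bounds in Theorem 1

Let $\gamma=16g\le1/2$ and $0<\ell\le\gamma/2$.

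*Base plans.* Choose a finite set $A\subset[-1,1]$ that contains $\pm1$ and has gaps at most $\ell/(4\gamma)$. For each $s_i=2\gamma i\in[-\frac12,\frac12]$ with $i\in\mathbb Z$, define

$$\psi_{i,a}(m)=\tfrac14\|m\|^2+\tfrac12s^2-\tfrac12(s-s_i)^2+\gamma a(s-s_i).$$

The base plans are the $\psi_{i,a}$ with $a\in A$. Their maximum $\psi^0$ satisfies

$$\psi^0\ge\psi_{i,0}+\gamma|s-s_i|,\quad\text{with equality when }|s-s_i|\le\gamma.\tag{3}$$

The equality holds because $\gamma\delta-\delta^2/2$ is symmetric about $\delta=\gamma$ and decreases beyond it.

*Hidden plans.* A *site* is a pair $q=(i,z_q)$ with $z_q\in4\ell\mathbb Z^{d-1}\cap[-\frac12,\frac12]^{d-1}$. Give each site a parameter $a_q\in[\frac14,\frac34]$ and two plans

$$\psi_{q,\pm}=\psi_{i,\pm a_q}+(1-a_q)b_q(z),\qquad b_q(z)=\tfrac18\big(\ell^2-\|z-z_q\|^2\big).$$

All plans meet the conditions of Section A.1. We have

$$\max_\pm\psi_{q,\pm}-\big(\psi_{i,0}+\gamma|s-s_i|\big)=(1-a_q)\big(b_q(z)-\gamma|s-s_i|\big).$$

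By (3), the plans of $q$ exceed $\psi^0$ exactly on the *lens*

$$E_q=\{m:\gamma|s-s_i|<b_q(z)\}\subset M,$$

and they can equal $\psi^0$ only on its closure. The closed lenses are disjoint and have volume of order $\ell^{d+1}/\gamma$. Crucially, they do not depend on the parameters. By (2), for almost every $m\in E_q$,

$$y_1^\star(m)=s/2+s_i+\gamma a_q\operatorname{sgn}(s-s_i).\tag{4}$$

For a site $q=(i,z_q)$, write $r'=r-3s_i/2$ and

$$B_q=\{y:|r'|\le\gamma,\ \|\zeta-z_q/2\|<\ell\}.$$

These boxes are disjoint. Set $\theta=\ell/\gamma$ under full information and $\theta=(\ell/\gamma)^2$ under cut information. A query *hits* $q$ if it lies in $B_q$ and $\big|a_q-|r'|/\gamma\big|\le\theta$.

**Lemma 1.** *Fix all parameters except $a_q$. For each $y$ there is a default reply, independent of $a_q$, that equals the true reply unless $y$ hits $q$.*

*Proof.* Put $\beta=(1-a_q)/8\in[\frac1{32},\frac3{32}]$. Completing squares gives

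$$\psi_{i,a}^*=(r'-\gamma a)^2+\|\zeta\|^2+s_ir'+\tfrac34s_i^2,$$

$$\psi_{q,\pm}^*=\psi_{i,\pm a_q}^*+\frac{4\beta}{1-4\beta}\|\zeta-z_q/2\|^2-\beta\ell^2.$$

An active plan minimizes $\psi_k^*(y)$. If $(q,\pm)$ is active at $y$, it follows that

$$(r'\mp\gamma a_q)^2+4\beta\|\zeta-z_q/2\|^2\le\beta\ell^2+\min_{a\in A}(r'-\gamma a)^2.\tag{5}$$

Suppose $|r'|>\gamma$. The left side is then at least $(|r'|-\gamma)^2+\gamma^2/16$, and the right side is at most $(|r'|-\gamma)^2+3\gamma^2/128$. This is impossible, so $|r'|\le\gamma$.

The right side of (5) is therefore at most $\beta\ell^2+\ell^2/64\le\frac32\beta\ell^2$. This gives $y\in B_q$ and $|r'\mp\gamma a_q|\le\ell$, which is a hit under full information.

Suppose in addition that $y\in Y^\star$. By (2), $y=\nabla\psi_{q,\pm}(m)$ for some $m$ in the closed lens. Then

$$|r'\mp\gamma a_q|=|s-s_i|/2\le\ell^2/(16\gamma),$$

which is a hit under cut information.

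It remains to define the default. Let $\psi^{-q}$ be the maximum of the plans that do not belong to $q$. For such a plan $k$, we have $\psi_k(m)=\psi(m)$ exactly when $\psi_k(m)=\psi^{-q}(m)$ and $m\notin E_q$. This condition does not involve $a_q$.

The default declares $y$ optimal when $y=\nabla\psi_k(m)$ for such a pair $(m,k)$. Whenever a value and gradients must be reported, it computes them from the plans that do not belong to $q$. By (2), this reply is correct under full information if no plan of $q$ is active. Under cut information it is correct unless a plan of $q$ is active and $y\in Y^\star$. Both exceptions are hits. ∎

**Lemma 2.** *Draw the parameters independently and uniformly from $[\frac14,\frac34]$. Consider $S$ sites of radius $\ell$, and suppose $64\theta N\le S$. Any method has error greater than $g$ on an expected fraction at least $1/4$ of their lenses.*

*Proof.* Let $K=\lfloor1/(16\theta)\rfloor$, and let $N_q$ be the number of queries in $B_q$. Fix $q$, the method's random seed and the other parameters. Consider the *default run*, in which all replies are the defaults of Lemma 1. Its queries and its output do not depend on $a_q$.

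A fixed query hits $q$ with probability at most $4\theta$. So the first $K$ queries of the default run in $B_q$ include a hit with probability at most $1/4$. If they include none and $N_q\le K$, induction on the queries shows that the true run equals the default run.

By (4), at almost every $m\in E_q$ the default output is within $g$ of $y^\star(m)$ with probability at most $4g/\gamma=1/4$. Removing the conditioning,

$$\mathbb P\big(\|\hat y(m)-y^\star(m)\|>g\big)\ge\tfrac12-\mathbb P(N_q>K).$$

The boxes are disjoint, so

$$\sum_q\mathbb P(N_q>K)\le\frac N{K+1}\le16\theta N\le\frac S4.$$

The lenses have equal volume. Integrating over them proves the lemma. ∎

To finish, put $x=\ell/\gamma$. There are $S\ge c\gamma^{-d}x^{1-d}$ sites, and their lenses have total volume at least $cx^2$. Let $D=d$ under full information and $D=d+1$ under cut information. The condition of Lemma 2 holds if $x^D\le c/(Ng^d)$, so take

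$$x=\min\big\{\tfrac12,\ (c/(Ng^d))^{1/D}\big\}.$$

The error share, averaged over the parameters, is at least $cx^2$. Some choice of parameters attains at least this average. This proves both lower bounds. ∎

### A.3. The upper bounds in Theorem 1

Fix a problem in $\mathcal P$ and define

$$f_y(m)=u(m,y)+W(y)+\tfrac L2\|m\|^2,\qquad V=\max_yf_y,\qquad \Delta(m,y)=V(m)-f_y(m).$$

Thus $\Delta(m,y)\ge0$ is the loss from choosing $y$ at $m$. By S.1, all $f_y$ and $V$ are convex and $C$-Lipschitz.

Call $m$ *regular* if it is interior and $V$ is differentiable there. Almost every state is regular. At a regular state, an optimal $y$ satisfies $\nabla f_y(m)=\nabla V(m)$, so it is unique by S.2.

**Lemma 3.** *If $y$ is optimal at $m$, then $\Delta(m,y')\le L\|y'-y\|^2$ for all $y'\in Y$. Each $y\in Y^\star$ is optimal at exactly one state $\Theta(y)$, and $\Theta$ is $6L^2$-Lipschitz.*

*Proof.* Take $k$ active at $y$. The function $u(m,\cdot)+W_k$ has an interior maximum at $y$, equal to $v(m)$, and a $2L$-Lipschitz gradient. Since $W\ge W_k$, the first claim follows. This is the familiar fact that optimal choices avoid convex kinks (Clausen and Strub, 2020).

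Now let $y,y'$ be optimal at $m,m'$, and suppose $\|y-y'\|\le\delta\le1$ with $\delta>0$. The ball of radius $\delta$ about $y$ lies in $Y$. On it, the first claim gives

$$-4L\delta^2\le G:=\Delta(m,\cdot)-\Delta(m',\cdot)\le L\delta^2.$$

The term $W$ cancels in $G$. Hence $\nabla G$ is $2L$-Lipschitz, and $\|\nabla G(y)\|\ge\|m-m'\|/L$ by S.2. Moving a distance $\delta$ along $\nabla G(y)$ gives $\delta\|\nabla G(y)\|\le6L\delta^2$. Thus $\|m-m'\|\le6L^2\delta$.

Let $\delta$ decrease to $\|y-y'\|$. If instead $\|y-y'\|>1$, the Lipschitz bound follows from the diameter of $M$. ∎

**Lemma 4.** *Let $t,g>0$. Outside a set of states of measure at most $Ct/g^2$, every $y$ with $\Delta(m,y)\le t$ satisfies $\|y-y^\star(m)\|\le g$.*

*Proof.* We may assume $g\le\operatorname{diam}Y$. Let $m$ be regular, and suppose some $y$ violates the conclusion. Put $p=\nabla f_y(m)$ and $g'=g/(L\sqrt d)$. By S.2, some signed coordinate vector $e$ satisfies $(p-\nabla V(m))\cdot e>g'$.

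Set $\delta=2t/g'$. The states within $\delta$ of the boundary have measure at most $C\delta\le Ct/g^2$. At any other state, convexity gives

$$V(m+\delta e)\ge V(m)-t+\delta\,p\cdot e,\qquad V(m-\delta e)\ge V(m)-\delta\,\nabla V(m)\cdot e.$$

So the second difference $V(m+\delta e)+V(m-\delta e)-2V(m)$ is at least $t$.

This second difference is nonnegative wherever it is defined. Its integral along a coordinate segment telescopes to two integrals of first differences, each over an interval of length $\delta$. The integral is therefore at most $C\delta^2$. By Fubini's theorem and Markov's inequality, the remaining exceptional states have measure at most $C\delta^2/t\le Ct/g^2$. ∎

Under full information, every post-state is within $CN^{-1/d}$ of the product grid. Lemma 3 then gives

$$\Delta(m,\hat y(m))\le CN^{-2/d}\quad\text{for all }m.\tag{6}$$

Lemma 4 now gives the first upper bound.

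Under cut information, we must show that most states have many near-optimal post-states inside $Y^\star$. For $0<t<1$, let

$$M_t=[-1+t,1-t]^d,\qquad T_m=\{y\in Y^\star:\Delta(m,y)\le2dt\}.$$

**Lemma 5.** $\displaystyle\int_{M_t}|T_m|^{-2}\,dm\le Ct^{-d}$.

*Proof.* For $\xi\in\mathbb R^d$, let $X$ have the density $\pi_\xi$ on $M$ that is proportional to $\exp\{(\xi\cdot x-V(x))/t\}$. Write $b(\xi)$ for its mean and $\Sigma(\xi)$ for its covariance. We use two standard facts.

- The mean map $b$ is a diffeomorphism from $\mathbb R^d$ onto the interior of $M$, with derivative $\Sigma/t$ (Brown, 1986, Theorem 3.6).
- A log-concave density $\pi$ on $\mathbb R^d$ with covariance $\Sigma$ satisfies $\sup\pi\le C(\det\Sigma)^{-1/2}$ (Lovász and Vempala, 2007, Theorem 5.14, after an affine change of variables).

For $x_0\in M$, apply the divergence theorem to the Lipschitz field $(x-x_0)\pi_\xi(x)$. Its outward flux is nonnegative because $M$ is convex. Hence

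$$\mathbb E\big[(\nabla V(X)-\xi)\cdot(X-x_0)\big]\le dt.\tag{7}$$

Fix $m=b(\xi)\in M_t$. Convexity, Jensen's inequality and (7) with $x_0=m$ give

$$0\le\mathbb EV(X)-V(m)\le\mathbb E[\nabla V(X)\cdot(X-m)]\le dt.\tag{8}$$

If $\xi\ne0$, apply (7) with $x_0=m+t\xi/\|\xi\|\in M$. By (8), its left side is at least $t\|\xi\|-t\operatorname{Lip}(V)$. Thus $\|\xi\|\le d+\operatorname{Lip}(V)\le C$.

At a regular state $x$, the convex function $f_{y^\star(x)}$ has the same value and gradient as $V$. Therefore

$$\Delta(m,y^\star(x))\le V(m)-V(x)+\nabla V(x)\cdot(x-m).$$

By (8), $\mathbb E\Delta(m,y^\star(X))\le dt$. Markov's inequality shows that $y^\star(X)\in T_m$ with probability at least $1/2$. On this event, $X\in\Theta(T_m)$. Since $\Theta$ is Lipschitz,

$$|T_m|\ge c\,|\Theta(T_m)|\ge\frac c{\sup\pi_\xi}\ge c\sqrt{\det\Sigma(\xi)}.$$

Now change variables by $m=b(\xi)$. The determinants cancel:

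$$\int_{M_t}|T_m|^{-2}\,dm\le C\int_{\|\xi\|\le C}\frac1{\det\Sigma(\xi)}\cdot\frac{\det\Sigma(\xi)}{t^d}\,d\xi\le Ct^{-d}.\qquad∎$$

All $N$ random queries miss $T_m$ with probability at most $e^{-N|T_m|/|Y|}\le CN^{-2}|T_m|^{-2}$. If a query lies in $T_m$, it survives, and the envelope rule has loss at most $2dt$ at $m$. Since $|M\setminus M_t|\le Ct$, Lemmas 4 and 5 bound the error share by

$$C\big(t+t/g^2+N^{-2}t^{-d}\big).$$

We may assume $g\le\operatorname{diam}Y$, so the first term is absorbed by the second. Choose $t=(g/N)^{2/(d+1)}$. The last two terms then both equal $(Ng^d)^{-2/(d+1)}$. If this $t$ is at least $1$, the bound is trivial. This completes the proof of Theorem 1. ∎

### A.4. Proof of Corollary 1

For the lower bounds, use Theorem 1 with $g=1/32$ for the squared error and with $g=N^{-1/d}/32$ for the absolute error.

Under cut information, integrating the tail bound shows that the mean squared error is at most

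$$CN^{-2/(d+1)}\int_0^{\operatorname{diam}Y}g^{1-2d/(d+1)}\,dg\le CN^{-2/(d+1)}.$$

For $d\ge2$ we have $2d/(d+1)>1$. Integrating $\min\{1,(Ng^d)^{-2/(d+1)}\}$ then bounds the mean absolute error by $CN^{-1/d}$.

Under full information we use a standard gradient estimate for convex functions (see Chazal et al., 2010). Put $F=V-\max_jf_{y_j}$. By (6), $0\le F\le CN^{-2/d}$. By S.2, $\|\hat y-y^\star\|\le L\|\nabla F\|$ almost everywhere.

On each coordinate segment, $F$ is a difference of convex $C$-Lipschitz functions. Its derivative is therefore bounded by $C$ and has total variation at most $C$. Integration by parts gives

$$\int(F')^2=[FF']-\int F\,dF'\le CN^{-2/d}.$$

Integrate over the other coordinates and sum over directions. The bound on the absolute error follows by Cauchy–Schwarz. ∎

### A.5. Proof of Corollary 2

Use Section A.2 with $\gamma=1/2$, so that $s_0=0$ is the only $s_i$, and take $A=[-1,1]$. We place sites in layers. For each large $j$, put

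$$N_j=2^j,\qquad \ell_j=c_0(j^22^j)^{-1/(d+1)}.$$

The sites of layer $j$ have radius $\ell_j$. They are the centres of $S_j\ge cj^{-2}\ell_j^{1-d}$ disjoint cubes of side $4\ell_j$ inside $(\frac1{j+1},\frac1j)\times[-\frac12,\frac12]^{d-2}$.

Add to the base plans all quadratics

$$\psi_{0,\pm a}-\tfrac18(1-a)\|z-\bar z\|^2,\qquad a\in[\tfrac14,\tfrac34],\quad \bar z\in[-\tfrac12,\tfrac12]^{d-1}.$$

These leave $\psi^0$ unchanged and make the whole family compact. The closed lenses remain disjoint, as do the boxes. The proofs of Lemmas 1 and 2 therefore apply to each layer.

For small $c_0$, layer $j$ meets the condition of Lemma 2 with $N=N_j$. Its lenses have total volume at least $cj^{-2}\ell_j^2\ge cj^{-4}N_j^{-2/(d+1)}$.

Let $X_j\in[0,1]$ be the fraction of that volume on which the method with budget $N_j$ has error greater than $1/32$, averaged over its seed. Averaging over the parameters gives $\mathbb EX_j\ge1/4$. By the reverse Fatou lemma, $\mathbb E\limsup_jX_j\ge1/4$. So some fixed choice of parameters has $X_j\ge1/5$ infinitely often. ∎

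### A.6. Proof of Theorem 2

Run the method, or all the methods, with $u=-\|m-y\|^2/2$ and with every reply equal to "deleted". The first coordinates of the queries form a finite or countable set. Cover it by an open set $O\subset(-4,4)$ with $|O|\le1/4$. In part (1), take $O$ to be a union of at most $N$ intervals.

For $\alpha\in\{-\frac12,\frac12\}$, define

$$P(r)=2\int_\alpha^r\mathbf 1_{\mathbb R\setminus O},\qquad \Phi(r)=\int_\alpha^rP.$$

Then $|r-\alpha-P(r)/2|\le1/4$. Index the plans by $k\in[-4,4]\setminus O$, and set

$$\psi_k^*(y)=\phi_k(r)+\|\zeta\|^2,\qquad \phi_k(r)=\Phi(k)+P(k)(r-k)+(r-k)^2.$$

Each $\psi_k$ has Hessian $I/2$, and $\nabla\psi_k(m)=(k+(s-P(k))/2,\ z/2)$. The first coordinate is within $1/4$ of $\alpha+s/2$, so Section A.1 applies. Indices in the same component of $[-4,4]\setminus O$ give the same plan. In part (1) there are thus at most $N+1$ plans.

Taylor's formula gives

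$$\phi_k(r)-\Phi(r)=2\int_k^r\mathbf 1_O(x)(r-x)\,dx\ge0.$$

Hence $\phi=\min_k\phi_k$ equals $\Phi$ on $[-4,4]\setminus O$ and strictly exceeds $\Phi$ on $O$.

The first coordinate of an optimal post-state maximizes $sr-\phi(r)$. The concave function $sr-\Phi(r)$ is maximized on the compact interval $\{P=s\}\subset[-\frac54,\frac54]$. Its endpoints lie outside $O$, because $P$ is locally constant on $O$. The two functions therefore have the same maximum, and $sr-\phi(r)$ cannot attain it in $O$.

So every query really is deleted, for both values of $\alpha$, and each method returns the same policy on both problems. The two optimal policies differ by at least $1/2$ at every state. For each budget, one of the two problems therefore has error at least $1/4$ on at least half of $M$. This proves part (1). One of the two problems does so for infinitely many budgets, which proves part (2). ∎

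### A.7. Proof of Proposition 1

In both parts $u=-\|m-y\|^2/2$. The endogenous state is then $m=y-\nabla W(y)$, and the slope is $p=y-m$.

*Part (1).* Choose $\varepsilon\in(0,1)$ with $2\varepsilon h<\rho$ and $2\varepsilon\bar J<1$. Let

$$W(y)=\max_{|i|\le n}\Big\{-\tfrac{1+2\varepsilon}2(r-2ih)^2\Big\}-\tfrac12\|\zeta\|^2.$$

This problem lies in $\mathcal Q$. Grid points with $|r|>1$ have endogenous states outside $M$. The others form pairs with a common $\zeta$ and with $r=(2i+1)h\mp h/2$.

The two points of a pair have endogenous states $s=(2i+1)h\pm\varepsilon h$ and $z=2\zeta$. Their values are equal, and their slopes in $s$ are $\mp(\frac12+\varepsilon)h$. Each tangent therefore passes strictly above the other point. Their states are $2\varepsilon h$ apart and their post-states are $h$ apart. By (1), each deletes the other.

*Part (2).* Choose an integer $n\ge\max\{2,\sqrt5\bar J\}$. In the second period, the agent observes $w$, which is uniform on $[-n^2,n^2]$. The agent then chooses $k\in\{-1,1\}$ and receives

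$$-\tfrac12\|y\|^2+(2n^2-1)\,k\,(y_1-w).$$

A plan is a measurable function $k(w)$. Each $W_k$ equals $-\|y\|^2/2$ plus an affine function, so each plan-specific policy has derivative $I/2$.

The continuation value is $W(y)=-\|y\|^2/2+(2n^2-1)\mathbb E|y_1-w|$. For $|y_1|\le n^2$, we have $\mathbb E|y_1-w|=(y_1^2+n^4)/(2n^2)$. The objective $u+W$ is continuously differentiable in $y$. Its second derivative in $y_1$ is $-n^{-2}$ on this range and $-2$ outside it, and its second derivative in $y_2$ is $-2$. It is thus strictly concave, and every solution of the Euler equation is optimal.

On $M$,

$$y^\star(m)=(n^2m_1,\ m_2/2),\qquad v(m)=\tfrac12(n^2-1)m_1^2-\tfrac14m_2^2+\text{constant}.$$

For small $h$, every grid point $l$ with $m_l\in M$ has a neighbour $j$ with $m_j\in M$ and $y_l-y_j=(\pm nh,\pm h)$. Then $m_l-m_j=(\pm h/n,\pm2h)$, so

$$\|m_l-m_j\|<\sqrt5\,h\le\rho,\qquad \|y_l-y_j\|>nh>\bar J\|m_l-m_j\|.$$

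Finally,

$$v_l-v_j-p_j\cdot(m_l-m_j)=h^2\Big(\frac{n^2-1}{2n^2}-1\Big)<0.$$

All three conditions in (1) hold, so $l$ is deleted. ∎
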